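# Spectrum-Optimal Algorithms for the Bandit Eigenvector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic bandit eigenvector problem, an action $a$ in the unit ball of $\mathbb R^d$ has mean reward $a^\top Ma$ for an unknown symmetric matrix $M$. Huang et al. (2021) obtained regret $\tilde O(\sqrt{\kappa^3d^2T})$, where $\kappa$ is the inverse relative eigengap. We determine how the regret depends on the whole spectrum, through a profile that counts the nearly optimal eigenvalues at each scale. One efficient algorithm, given only $d$ and $T$, attains an explicit rate for every $M$. For every $M$ and every horizon, this rate is optimal up to a factor $d^{o(1)}\mathrm{polylog}(2T)$ over the matrices whose profile is at most a constant times that of $M$. As a special case, we obtain the optimal joint dependence on rank, signal strength and eigengap up to logarithmic factors.

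## 1 Introduction

Maximizing a quadratic form from noisy evaluations is among the simplest bandit problems with a non-concave reward. It contains bandit phase retrieval and is closely related to bilinear bandits. Huang et al. [HHK+21] showed that adaptive exploration improves on the rates known for optimistic algorithms. Their noisy power method has regret $\tilde O(\sqrt{\kappa^3d^2T})$ (their Theorem 3.3), where $\kappa=\lambda_1/(\lambda_1-\max_{i\ge2}|\lambda_i|)$.

This bound is tight for constant $\kappa$. For large $\kappa$, it does not distinguish one eigenvalue near the top from many. Adding the rank as a parameter is not enough either, since eigenvalues may approach the top gradually over many scales. We therefore ask:

> *How does the optimal regret depend on the full spectrum, and can it be attained when the spectrum is unknown?*

**Contributions.**

1. We give an algorithm whose regret on every $M$ is governed by an explicit functional of the spectrum (Theorem 3.1). It needs no knowledge of the rank, the eigengap or the optimal reward.
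2. We prove a matching lower bound for every spectral profile and every horizon (Theorem 3.2). The hard instances hide the optimal action in a ladder of nested subspaces.
3. We settle the dependence on the eigengap (Corollary 3.4). For rank $k$, the factor $\kappa^3d^2$ under the square root becomes $d^2+kd\min\{\kappa,\sqrt d\}$. Example 3.5 shows that the profile can give polynomially smaller regret than any bound in terms of rank, signal strength and eigengap.

### 1.1 Related Work

**Low-rank and bilinear bandits.** Bounds of order $d^{3/2}\sqrt T$, up to rank and conditioning factors, are known for general action sets [JWWN19, LMT21, JJYK21]. On the ball, the rank-one rate is $\tilde\Theta(d\sqrt T)$ [LH21, HHK+21], and [RHJR24] treats other ridge functions. The closest work is [HHK+21], which also gives gap-free bounds of order $T^{2/3}$ and $T^{4/5}$. Hessian-dependent sample complexity for convex quadratics is studied in [YWH+23].

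**Adversarial bandit PCA.** Kotłowski and Neu [KN19] explore according to a resolvent. Blanchard, Ostrovskii and Saha [BOS26] add layered exploration and obtain the minimax rate $\tilde\Theta(r\sqrt{dT})$ for rank-$r$ gains. Their feedback has no additive noise, so these rates do not apply here. Our exploration is related to both schemes.

**Numerical linear algebra.** We use shift-and-invert iteration [GHJ+16], iterate averaging [PJ92] and stochastic trace estimation [Hut89]. Our preconditioner is a sum over scales, as in [BPX90]. Each summand is a random sketch whose size is an effective dimension, as in [FTU23].

**Lower bounds.** For convex bandits, Rajaraman and Han [RH26] hide a target behind an unknown Gaussian linear map. Our construction shares this idea. It uses a quadratic reward and nests many such maps.

## 2 Preliminaries

### 2.1 Setup: The Eigenvector Bandit

Let $d\ge2$, and let $M$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. As in [HHK+21], assume $\lambda:=\lambda_1=\|M\|\in(0,1]$. In round $t$ the learner plays $a^t$ with $\|a^t\|\le1$ and observes $(a^t)^\top Ma^t+\eta_t$. The noise is conditionally centered and 1-sub-Gaussian. In lower bounds it is standard Gaussian. The *loss* of $a$ is $\lambda-a^\top Ma$, and the regret $\mathfrak R(T)$ is the total loss over $T$ rounds.

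Put $H=\lambda I-M$ and $\Delta_i=\lambda-\lambda_i$, and define
$$N(s)=\#\{i:\Delta_i\le s\},\qquad \tau(s)=\sum_{i=1}^d\frac{s}{s+\Delta_i},\qquad k_M=\#\{i:\lambda_i>\lambda/2\}.$$
The **profile** of $M$ is $K(s)=K_M(s)=\min\{k_M,\tau(s)\}$. Our rate is
$$\mathfrak B(M,T)=\min\Big\{\lambda T,\ \inf_{\epsilon>0}\big[\epsilon T+\Psi(\epsilon)\big]\Big\},$$
where
$$\Psi(\epsilon)=\Psi_{K,\lambda}(\epsilon)=\frac{d^2}{\epsilon}+\min\left\{\frac{\lambda dK(\epsilon)}{\epsilon^2},\ d^{3/2}\sup_{s\ge\epsilon}\sqrt{K(s)}\,\min\Big\{\frac{K(s)}s,\frac{\sqrt{K(\epsilon)}}{\epsilon}\Big\}\right\}.\tag{1}$$

Call a positive function $f$ on $(0,\infty)$ *quasi-concave* if $f(x)$ is nondecreasing and $f(x)/x$ is nonincreasing. Such functions are continuous and subadditive. Both $K$ and $\tau$ are quasi-concave, so $\Psi$ is nonincreasing. Also,
$$1\le K\le\tau\le d,\qquad N(s)\le2\tau(s),\qquad \tau(s)\ge\frac{ds}{s+2\lambda}.\tag{2}$$

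Throughout, $L=2\lceil c_0\log(2dT)\rceil$ for a sufficiently large universal constant $c_0$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides powers of $L$. We write $\|x\|_A^2=x^\top Ax$, and $B+s$ for $B+sI$.

### 2.2 Warm-up: Reading the Rate

This subsection gives intuition and is not used in the proofs. Suppose a regret budget $b$ is spread over $d$ directions. A direction of loss $\delta$ can then be measured with variance $d\delta/b$. Finding an $\epsilon$-optimal combination of $K(\epsilon)$ nearly tied directions requires variance $\epsilon^2/K(\epsilon)$. Isotropic exploration has $\delta\approx\lambda$, which gives the first entry of the outer minimum in (1).

Alternatively, the learner can locate the top $K(s)$ directions up to loss $\delta=d^2K(s)/b$. This lowers their variance to $d^3K(s)/b^2$. If that is below $(s/K(s))^2$, the learner can narrow the subspace further. If it is below $\epsilon^2/K(\epsilon)$, the learner can finish. Requiring one of these two options at every scale $s$ gives the second entry.

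## 3 Main Results

| Instances | [HHK+21, Theorem 3.3] | Our upper and lower bounds |
|---|---|---|
| Arbitrary profile | $\sqrt{\kappa^3d^2T}$ | $\mathfrak B(M,T)$ |
| Rank $k$, condition number $\kappa$, $T\ge2d^{7/2}$ | $\sqrt{\kappa^3d^2T}$ | $\sqrt{(d+k\min\{\kappa,\sqrt d\})\,dT}$ |
| Profile of $\lambda_i=1-(\frac{i-1}d)^2$, $T\ge d^2$ | $d^4\sqrt T$ | $d\sqrt T+\min\{d^{4/5}T^{3/5},d^2T^{3/11}\}$ |

*Table 1. Logarithmic factors are omitted. The lower bounds in the first and last rows are in the sense of Theorem 3.2.*

### 3.1 Upper Bound for Every Spectrum

**Theorem 3.1 (Regret bound).** Algorithm 1 takes only $d$ and $T$ as input and uses polynomially many matrix operations. For every $M$, it satisfies
$$\mathfrak R(T)\le\tilde O(\mathfrak B(M,T))$$
with probability at least $1-1/T$, and also in expectation.

The proof is in Appendix B.

**Algorithm.** The method is inverse iteration, with each linear system solved by zeroth-order gradient steps. A matrix $A$ serves both as preconditioner and as exploration design. There are three subroutines.

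*Probe$(w)$* estimates $Mw$, given $A=\sum_i\alpha_iz_iz_i^\top\succ0$ with orthonormal $z_i$, and $n>0$. It returns $0$ if $w=0$. Otherwise, set
$$\rho(w)^2=\|w\|^2+\|w\|_A^2\operatorname{tr}(A^{-1})/d,\qquad w'=\frac{w}{2\rho(w)}.$$
Play each unit vector $(z_i\pm w')/\|z_i\pm w'\|$ for $\lceil3n/\alpha_i\rceil$ rounds, obtaining average reward $\bar r_{i,\pm}$. Return
$$\frac{\rho(w)}2\sum_i\big(\|z_i+w'\|^2\bar r_{i,+}-\|z_i-w'\|^2\bar r_{i,-}\big)z_i.$$

*Solve$(x)$* estimates $sB^{-1}x$. It is specified by a *setting* $(B,s,f,A,\nu)$, where $B=\mu'I-M$, and $\mu',s,f,A,\nu$ are known. Put $q=\lceil L^5f(s)/s\rceil$ and $n=64L^{15}s/(\nu f(s))$. Starting from $w_0=0$, iterate
$$w_{t+1}=w_t-A^{-1}\big(\mu'w_t-\mathrm{Probe}(w_t)-sx\big).$$
Return the average of $w_{q+1},\dots,w_{2q}$.

*A chain* draws $x_0\sim\mathcal N(0,I)$ and computes $x_l=\mathrm{Solve}(x_{l-1})$ for $l=1,\dots,L$.

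**Algorithm 1: Inverse iteration with multiscale exploration.**

Initialize $\mu=2$, $\hat\tau\equiv d$, and any unit vector $\hat a$. For $\epsilon=1,\frac12,\frac14,\dots$, put $B_0=\mu I-M$ and run the following phase. Stop when $T$ rounds have been played.

1. **Count.** Play $\hat a$ for $\lceil d^2/\epsilon^2\rceil$ rounds. If $\mu\le L\epsilon$, set $b=d^2/\epsilon$ and go to Step 4. Otherwise run $L$ chains with setting $(B_0+\frac\mu4,\ \frac\mu4,\ f\equiv3\mu,\ 3\mu I,\ \frac\mu{48d})$. Set $\hat k=\min\{d,L\max\|x_L\|^2\}$ and $\hat K=\min\{\hat k,\hat\tau\}$.

2. **Set the budget.** Put $b=\Psi_{\hat K,\mu}(\epsilon)$ and $\delta^*=b\epsilon^2/(d\hat K(\epsilon))$. Play $\hat a$ for $\lceil b/\epsilon\rceil$ rounds. If $\delta^*\ge\mu$, go to Step 4.

3. **Precondition.** Put
$$\beta=d^2/b,\quad\phi(x)=x+\beta\hat K(x),\quad s_0=\mu/L,\quad\delta_0=\phi(s_0),\quad Q_0=I/\phi(3\mu).$$
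Let $\delta_1>\dots>\delta_J$ be the points of $2^{\mathbb Z}\beta\hat k$ in $(2\delta^*,\delta_0]$, with $J=0$ allowed. Define $s_j$ by $\phi(s_j)=\delta_j$. For $j=1,\dots,J$, run $\lceil2L^{10}\hat K(s_j)\rceil$ chains with setting
$$\big(B_0+s_j,\ s_j,\ \phi,\ 3LQ_{j-1}^{-1},\ \delta_j/(50L^2d)\big),$$
and let $Q_j$ be $Q_{j-1}$ plus the average of $x_Lx_L^\top/\delta_j$.

4. **Improve.** Let $(f,A)=(\phi(\cdot+s_J),3LQ_J^{-1})$ if Step 3 was run, and $(f,A)=(2\mu,2\mu I)$ otherwise. Run $L$ chains with setting $(B_0,\epsilon,f,A,\frac d{31Lb})$. With $\bar u$ the average of $x_0^\top x_1$, update
$$\hat\tau(x)\leftarrow\min\{\hat\tau(x),\ 4\bar u\max(1,x/\epsilon)\}.$$
In the chain with the largest $\|x_L\|$, choose $l$ maximizing $\|x_l\|/\|x_{l-1}\|$. Update
$$\hat a\leftarrow x_l/\|x_l\|,\qquad\mu\leftarrow\mu-\epsilon\|x_L\|^{-1/L}+3\epsilon/4.$$

**Remark (Role of Step 3).** Directions with gap about $s_j$ are learned only up to loss $\delta_j$, which can be much larger than $s_j$. This choice keeps the cost of every scale within the same budget $b$.

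### 3.2 Lower Bound for Every Spectrum

A fixed matrix admits a policy with zero regret, so a lower bound must range over a class. We use
$$\mathcal C(M)=\{M':\ \lambda_1(M')=\|M'\|=\lambda,\ \ K_{M'}(s)\le10K_M(s)\text{ for all }s>0\}.$$
By Theorem 3.1, Algorithm 1 has regret $\tilde O(\mathfrak B(M,T))$ throughout $\mathcal C(M)$.

**Theorem 3.2 (Matching lower bound).** For every $M$, every $T$ and every policy,
$$\sup_{M'\in\mathcal C(M)}\mathbb E_{M'}\mathfrak R(T)\ \ge\ \frac{\mathfrak B(M,T)}{L^{O(1)}\exp\big(O(\sqrt{\log d}\,\log\log(3d))\big)}.$$

Thus one algorithm is nearly minimax on all the classes $\mathcal C(M)$ simultaneously.

**Hard case construction.** A *ladder* of height $J\ge1$ consists of block sizes $1=m_0,m_1,\dots,m_{J+1}$ summing to $d$, and gaps $0=\gamma_0<\gamma_1\le\dots\le\gamma_{J+1}=\lambda$, such that
$$m_{j+1}\ge Lm_j\quad(0\le j\le J),\qquad \frac{m_i}{\gamma_i}\le3J\frac{m_j}{\gamma_j}\quad(1\le j\le i\le J+1).\tag{3}$$
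Let $D=\operatorname{diag}(\gamma_jI_{m_j})$. For strictly block lower triangular $\Theta$, set
$$M_\Theta=\lambda I-(I-\Theta)^\top D(I-\Theta).$$

If $\|\Theta\|\le1/5$, the min–max principle shows that each gap of $M_\Theta$ lies between $0.64$ and $1.44$ times the corresponding entry of $D$. In particular, $\lambda_1(M_\Theta)=\|M_\Theta\|=\lambda$. The last diagonal block of $M_\Theta$ vanishes, so its rank is at most $2(d-m_{J+1})\le4m_J$.

**Proposition 3.3 (Ladder bound).** Let $\Gamma_J=(c_1J^3)^{J+1}$ for a large universal constant $c_1$, and suppose $1/(4T)\le\epsilon\le\gamma_1/\Gamma_J$. If a policy has expected regret at most $\epsilon T$ on every $M_\Theta$ with $\|\Theta\|\le1/5$, then
$$2\Gamma_J\,\epsilon T\ge\min\big\{\lambda dW,\sqrt{m_Jd^3W}\big\},\qquad W=\min\Big\{\frac{m_1}{\gamma_1\epsilon},\ \min_{1\le j<J}\frac{m_jm_{j+1}}{\gamma_{j+1}^2}\Big\}.$$

Appendix C proves the proposition, and then proves Theorem 3.2 by fitting a ladder under the given profile.

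### 3.3 Dependence on the Eigengap

**Corollary 3.4.** Let $1\le k\le d$, $0<\Delta\le\lambda\le1$ and $\kappa=\lambda/\Delta$. Over matrices of rank at most $k$ with $\lambda_1=\lambda$ and $\max_{i\ge2}|\lambda_i|\le\lambda-\Delta$, the minimax regret is, for every $T$,
$$\tilde\Theta\Big(\min\Big\{\lambda T,\ d\sqrt T+\min\big\{\sqrt{\kappa kdT},\ d(k^2T/\Delta)^{1/3},\ (\lambda kdT^2)^{1/3},\ d^{3/4}\sqrt{kT}\big\}\Big\}\Big).$$
If only the upper bounds $k$ and $\kappa$ are prescribed and $T\ge2d^{7/2}$, the minimax regret is $\tilde\Theta\big(\sqrt{(d+k\min\{\kappa,\sqrt d\})dT}\big)$.

In particular, the regret is $\tilde O(d\sqrt T)$, with no factor of $\kappa$, once $T\ge k^4/\Delta^2$.

**Example 3.5 (A spectrum with many scales).** For $\lambda_i=1-((i-1)/d)^2$,
$$\mathfrak B(M,T)\asymp\min\big\{T,\ d\sqrt T+\min\{d^{4/5}T^{3/5},\,d^2T^{3/11}\}\big\}.$$
At $T\asymp d^{22/5}$, this is smaller by a factor $d^{1/4}$ than the minimax regret for the same rank, signal strength and eigengap.

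Both statements are proved in Appendix D.

## 4 Conclusion

The profile $K_M$ determines the minimax regret over $\mathcal C(M)$, and not knowing the profile costs at most subpolynomial factors. Three questions remain. The factor $d^{o(1)}$ in Theorem 3.2 may be removable. Our logarithmic factors are large and have not been optimized. Finally, a learner who knows the eigenvalues exactly faces a smaller class than $\mathcal C(M)$, and we do not characterize its regret.

## References

- [BOS26] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- [BPX90] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [FTU23] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
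- [GHJ+16] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.
- [HHK+21] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
- [Hut89] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
- [JJYK21] K. Jang, K.-S. Jun, S.-Y. Yun, W. Kang. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.
- [JWWN19] K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- [KN19] W. Kotłowski, G. Neu. Bandit principal component analysis. *COLT*, 2019.
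- [LH21] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660, 2021.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [LMT21] Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- [PJ92] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- [RH26] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- [RHJR24] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- [YWH+23] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383, 2023.

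## A Additional Preliminaries

A random vector $\zeta$ has *proxy* $\Sigma$ if $\mathbb Ee^{v^\top\zeta}\le e^{\|v\|_\Sigma^2/2}$ for all $v$. Then, for each fixed $v$, we have $(v^\top\zeta)^2\le2L\|v\|_\Sigma^2$ with probability at least $1-2e^{-L}$. Deterministic conditional proxies add along martingales. We also use the following facts.

**(F1)** [KL17] Let $\hat Y$ be the empirical second moment of $m\ge\operatorname{tr}Y+L$ independent $\mathcal N(0,Y)$ vectors, where $Y\preceq I$. With probability at least $1-e^{-L}$, we have $\|\hat Y-Y\|\lesssim\sqrt{(\operatorname{tr}Y+L)/m}$.

**(F2)** Let $X_1,\dots,X_m$ be adapted $d\times d$ matrices with $0\preceq X_i\preceq uI$ and conditional means at most $vI$. Matrix Freedman [Tro11], with variance bound $muv$, gives $\|m^{-1}\sum X_i\|\le2v$ with probability at least $1-de^{-3mv/(8u)}$.

**(F3)** [LM00] For $R\succeq0$ and $g\sim\mathcal N(0,I)$, the average of $L$ independent copies of $\|g\|_R^2$ lies in $[\frac34,\frac54]\operatorname{tr}R$ with probability at least $1-2e^{-cL}$.

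**(F4)** [DS01] An $m\times m'$ standard Gaussian matrix with $m'\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.

In Appendix B, "w.h.p." means with conditional failure probability at most $(dTL)^{O(1)}e^{-cL}$. Phases with $\epsilon\le T^{-1/2}$ never reach a chain. Hence $1/s$, $1/\nu$ and the number of events we use are bounded by fixed polynomials in $d,T,L$. For large $c_0$, all these events hold together with probability at least $1-1/T$. For the analysis, we extend the interaction to complete any interrupted chain.

## B Proof of Theorem 3.1

### B.1 The Subroutines

**Lemma B.1 (Probe).** If $A\succeq H$, then Probe returns $Mw+\zeta$, where $\zeta$ has conditional proxy $\rho(w)^2A/n$. Its regret is at most $20d(3n+\|A\|)$.

*Proof.* Since $\|w'\|\le1/2$, we have $\frac12\le\|z_i\pm w'\|\le\frac32$. Polarization shows that the estimate is unbiased. Write $n_i=\lceil3n/\alpha_i\rceil$. The error along $z_i$ has variance proxy at most $\frac{81}{32}\rho(w)^2/n_i\le\rho(w)^2\alpha_i/n$, and different coordinates use disjoint rounds.

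Each action used for $z_i$ has loss at most
$$8(\alpha_i+\|w'\|_A^2)\le8\Big(\alpha_i+\frac d{4\operatorname{tr}A^{-1}}\Big).$$
Multiply by $2n_i\le2(3n+\|A\|)/\alpha_i$ and sum over $i$. ∎

Call a setting *valid* if $s\le1$, $B=H+\sigma$ with $s\le\sigma\le3s$, $f$ is quasi-concave, and
$$B\preceq f(B)\preceq A\preceq L^4f(B),\qquad\|A\|\le L^5,\qquad\nu f(s)\tau(s)\le s^2.$$
For a valid setting, write
$$\delta=f(s),\quad R=sB^{-1},\quad r=\|R\|\in[\tfrac13,1],\quad\Sigma=\nu f(B)B^{-2},\quad\theta=L^{-5}.$$
Quasi-concavity gives $\delta I\preceq f(B)\preceq(\delta/s)B$. It follows that
$$\Sigma\preceq R/\tau(s),\qquad\operatorname{tr}R\le\tau(s).\tag{4}$$

**Lemma B.2 (Solve).** In a valid setting, Solve has regret $\tilde O(d/\nu)$ and returns $Rx+e$. For each $v$ fixed before the call, w.h.p.
$$|v^\top e|\le\theta\|x\|_R\|v\|_\Sigma.$$

*Proof.* The regret bound follows from Lemma B.1, since $n\ge\|A\|$ and $qn=\tilde O(1/\nu)$.

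Let $\chi=L^4\delta/s$, $P=I-A^{-1}B$ and $G=A^{-1/2}BA^{-1/2}$. Then $\chi^{-1}I\preceq G\preceq I$. The map $P$ is self-adjoint for the $B$-inner product, with spectrum in $[0,1-1/\chi]$. The iterates satisfy
$$w_t=(I-P^t)Rx+\sum_{j<t}P^{t-1-j}A^{-1}\zeta_j.$$
The first term has squared $B$-norm at most $s\|x\|_R^2$. Since $B\succeq sI$, $A\preceq\chi B$ and $\operatorname{tr}A^{-1}\le d/\delta$, its squared $\rho$-norm is at most $\rho_0^2:=2L^4\|x\|_R^2$.

Let $\xi_t$ be the second term with each $\zeta_j$ replaced by $\zeta_j\mathbf 1\{\rho(w_j)\le2\rho_0\}$. Since $\sum_j(I-G)^{2j}\preceq G^{-1}$, it has proxy $(4\rho_0^2/n)B^{-1}$. Both $f(x)/x$ and $1/f(x)$ are nonincreasing, so Chebyshev's sum inequality gives
$$\operatorname{tr}(AB^{-1})\operatorname{tr}(A^{-1})\le L^4d\operatorname{tr}B^{-1}.$$
Applying the tail bound along the eigenvectors of $A$, we obtain w.h.p., for all $t\le2q$,
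$$\rho(\xi_t)^2\le\frac{8L\rho_0^2}{n}(1+L^4)\frac{\tau(s)}s\le\rho_0^2.$$
By induction, $\rho(w_t)\le2\rho_0$ for all these $t$, so the truncation has no effect.

In the coordinates $A^{1/2}w$, each $A^{-1/2}\zeta_j$ enters the final average through a polynomial in $G$ lying between $0$ and $G^{-1}/q$. Therefore the average of the $\xi_t$ has proxy
$$\frac{8\rho_0^2}{nq}B^{-1}AB^{-1}\preceq\tfrac14L^{-12}\|x\|_R^2\,\Sigma.$$
W.h.p. it contributes at most half of the claimed bound.

For $t\ge q\ge\chi L$, the bias satisfies $|v^\top P^tRx|\le e^{-L}\|v\|_R\|x\|_R$. Since $R\preceq(s/\nu)\Sigma$ and $e^{-L}\sqrt{s/\nu}\le\theta/2$, it contributes at most the other half. ∎

**Lemma B.3 (Chains).** In a valid setting, the following hold w.h.p.

(a) In an eigenbasis of $M$, every coordinate of $x_l-R^lx_0$ has absolute value at most $L^{-3}r^l$.

(b) For $l\ge L/2$, we have $\|x_l\|^2\lesssim LN(s)$.

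(c) Suppose also that $\nu\operatorname{tr}(f(B)^2B^{-2})\le\delta$. The average $\hat C$ of $x_Lx_L^\top/\delta$ over $m\ge L^{10}N(s)$ chains satisfies
$$\frac{R^{2L}}{2\delta}-L^{-4}f(B)^{-1}\preceq\hat C\preceq3f(B)^{-1}.$$

*Proof.* Write $x_j=Rx_{j-1}+e_j$, $\tau=\tau(s)$ and $N=N(s)$. W.h.p. all coordinates of $x_0$ are at most $\sqrt{2L}$ in absolute value, and Lemma B.2 holds along every eigenvector in every step. By (4), $\|e_j\|\le\theta\|x_{j-1}\|_R$. Hence
$$\|x_j\|_R^2\le(r+\theta)^{2j}\,2L\tau\le4L\tau r^{2j}.\tag{5}$$

(a) By (4) and (5), each coordinate of $e_j$ is at most $2\theta\sqrt L\,r^{j-1}$ in absolute value. Summing the terms $R^{l-j}e_j$ gives the bound $6L^{3/2}\theta r^l\le L^{-3}r^l$.

(b) Split $x_j=x_j'+x_j''$, where $x_j'$ contains the $N$ coordinates with $\Delta_i\le s$. By (a), $\|x_j'\|^2\lesssim LN$. On the other coordinates $R\preceq I/2$, so
$$\|x_j''\|\le(\tfrac12+\theta)\|x_{j-1}''\|+\theta\|x_{j-1}'\|.$$
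Iterate this from $\|x_0\|^2\le2Ld$.

(c) Let $F=f(B)/\delta$. Then $F\preceq R^{-1}$, $F\Sigma\preceq I/\tau$ and $\operatorname{tr}(F\Sigma)\le1$. Also, $\operatorname{tr}R^L\le N+d2^{-L}\le2N$. Decompose
$$F^{1/2}x_L=y+h,\qquad y=F^{1/2}R^Lx_0,\qquad h=\sum_{j=1}^LF^{1/2}R^{L-j}e_j.$$
The covariance $FR^{2L}$ of $y$ is at most $I$ and has trace at most $2N$. By (F1), the empirical second moment of $y$ is within $O(L^{-9/2})$ of this covariance.

The squared norm of the $j$-th summand of $h$ is at most $\theta^2\|x_{j-1}\|_R^2\operatorname{tr}(R^{2(L-j)}F\Sigma)$. This is $O(\theta^2LN)$ for every $j$:

- For $j\le L/2$, use (5) and bound the trace by $\operatorname{tr}(R^L)/\tau$.
- For $j>L/2$, use (b) and bound the trace by $1$.

Thus $\|h\|^2\lesssim L^{-7}N$ w.h.p.

For each fixed unit $v$, Lemma B.2, (5) and $F\Sigma\preceq I/\tau$ give $(v^\top h)^2\le4L^{-7}$ w.h.p. Replace $h$ by zero when its norm bound fails. Since the failure probabilities are below $1/d$, the resulting vector has conditional second moment at most $O(L^{-7})I$. By (F2), its empirical second moment is also at most $O(L^{-7})I$.

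The claim now follows by averaging
$$\tfrac12yy^\top-hh^\top\preceq(y+h)(y+h)^\top\preceq2yy^\top+2hh^\top.\qquad∎$$

### B.2 One Phase

We maintain the following invariant at the start of phase $\epsilon$:

- $\epsilon\le\mu-\lambda\le2\epsilon$;
- $\hat a$ has loss at most $72\epsilon$;
- $\hat\tau$ is quasi-concave, $\tau\le\hat\tau\le d$ everywhere, and $\hat\tau\le16\tau$ on $[\epsilon,\infty)$.

It holds for $\epsilon=1$ by (2).

**Steps 1 and 2.** Suppose $\mu>L\epsilon$. Then $\mu<2\lambda$, and the setting of Step 1 is valid. Its chains have total regret $\tilde O(d^2/\epsilon)$. Lemma B.3(b) gives $\hat k\lesssim L^2N(\mu/4)\le L^2k_M$.

On the $N(\mu/L)$ coordinates with $\Delta_i\le\mu/L$, the eigenvalues of $R^L$ are at least $(1+12/L)^{-L}\ge e^{-12}$. With probability at least $1/2$, the squared norm of $x_0$ on these coordinates is at least $N(\mu/L)/3$. W.h.p. this occurs in one of the $L$ chains. Lemma B.3(a) then gives
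$$N(\mu/L)\le\hat k.\tag{6}$$

Since $\hat K\lesssim L^2K$ on $[\epsilon,\infty)$, we have $d^2/\epsilon\le b\le\tilde O(\Psi(\epsilon))$. These bounds on $b$ also hold when $\mu\le L\epsilon$.

By (6), $\tau(\epsilon)\le\hat K(\epsilon)+Ld\epsilon/\mu$. Therefore
$$\min\{\mu,\delta^*\}\,\tau(\epsilon)/\epsilon^2\le2Lb/d.\tag{7}$$

**Step 3.** The next lemma is where the form of (1) is used.

**Lemma B.4.** If Step 3 is run, then $\epsilon<s_j\le s_0$ for all $j$, $J<L$, $\delta_J\le4\delta^*$ and $\beta\hat k\le6\mu$. Moreover,
$$\operatorname{tr}\big(\phi(B_0+s_j)^2(B_0+s_j)^{-2}\big)\le50L^2d\qquad(0\le j\le J),\tag{8}$$
$$(\delta_j/s_j)^2\,\tau(s_j)\le4d\qquad(1\le j\le J).\tag{9}$$

*Proof.* Because $\delta^*<\mu$, the outer minimum in $\Psi_{\hat K,\mu}(\epsilon)$ is its second entry. Taking $s=\epsilon$ there gives $b\ge d^{3/2}\hat K(\epsilon)/\epsilon$, that is, $\beta\hat K(\epsilon)\le\delta^*$. The bound $b\ge d^2/\epsilon$ gives $\epsilon\le\delta^*$.

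Thus $\phi(\epsilon)\le2\delta^*$, so each $s_j$ exists and exceeds $\epsilon$. Since $\delta_0/\phi(\epsilon)\le s_0/\epsilon$, we have $J<L$. The dyadic spacing gives $\delta_J\le4\delta^*$.

Suppose $x\ge\epsilon$ and $\beta\hat K(x)>\delta^*$. This means $d^{3/2}\sqrt{\hat K(x)\hat K(\epsilon)}/\epsilon>b$, so (1) forces $(d\hat K(x))^{3/2}/x\le b$. We have shown that
$$x\ge\epsilon,\quad\beta\hat K(x)>\delta^*\quad\Longrightarrow\quad\beta^2\hat K(x)^3\le dx^2.\tag{10}$$

Suppose $\beta\hat k>3\mu$, and take $x=\mu\hat k/d$. By (2), $\hat K(x)\ge\hat k/3$. Hence $\beta\hat K(x)>\delta^*$, which also forces $x>\epsilon$. Now (10) gives $(\beta\hat k)^2\le27\mu^2$. So $\beta\hat k\le6\mu$ in all cases.

Let $j\ge1$ and $x\ge s_j$. Either $\phi(x)\le2x$, or $\beta\hat K(x)>\phi(x)/2>\delta^*$ and (10) applies. In both cases,
$$(\phi(x)/x)^2\,\hat K(x)\le4d.\tag{11}$$

To prove (8), cover $[s_j,s_0]$ by at most $L$ intervals $[x,2x]$ with $x\ge s_j$. By (2) and (6), each contains at most $4\hat K(x)$ eigenvalues of $B_0+s_j$ that do not exceed $s_0$. By (11), these contribute at most $16d$ per interval. Every eigenvalue $x>s_0$ has $\phi(x)/x\le1+6L$. The total is at most $16Ld+49L^2d\le50L^2d$. When $j=0$, all eigenvalues exceed $s_0$.

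The bound (9) is immediate if $\delta_j\le2s_j$. Otherwise $\beta\hat K(s_j)<\delta_j<2\beta\hat K(s_j)$. Since $\delta_j\in2^{\mathbb Z}\beta\hat k$, this rules out $\hat K(s_j)=\hat k$. So $\hat K(s_j)=\hat\tau(s_j)\ge\tau(s_j)$, and (11) gives (9). ∎

**Lemma B.5.** W.h.p. Step 3 has regret $\tilde O(b)$ and, for $0\le j\le J$,
$$\phi(B_0+s_j)\preceq3LQ_j^{-1}\preceq39L^3\phi(B_0+s_j).$$

*Proof.* We use induction on $j$. The case $j=0$ follows from $\|B_0\|+s_0\le3\mu$ and $\phi(3\mu)\le3L\delta_0$.

Let $j\ge1$. Subadditivity gives
$$\phi(x+s_j)\le\phi(x+s_{j-1})\le\phi(x)+2\delta_j\le3\phi(x+s_j).$$
Together with the induction hypothesis, (9) and $\phi(3\mu)\le9\mu$, this shows that the $j$-th setting is valid. By (2) and (6), $N(s_j)\le2\hat K(s_j)$. With (8), this lets us apply Lemma B.3(c). The regret of this level is $\tilde O(\hat K(s_j)d^2/\delta_j)\le\tilde O(d^2/\beta)=\tilde O(b)$.

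Summing the upper bounds from Lemma B.3(c) gives $Q_j\preceq(3j+1)\phi(B_0+s_j)^{-1}$. Summing the lower bounds gives
$$Q_j\succeq g(B_0)-jL^{-4}\phi(B_0+s_j)^{-1},\qquad g(x)=\frac1{\phi(3\mu)}+\sum_{i=1}^j\frac{(1+x/s_i)^{-2L}}{2\delta_i}.$$

Put $y=2L(x+s_j)$, so that $\phi(y)\le2L\phi(x+s_j)$. There are two cases.

- If $y>s_1$, then $\phi(3\mu)\le6L\delta_1\le6L\phi(y)$.
- Otherwise, choose $i<j$ with $s_{i+1}<y\le s_i$. Then $\delta_i\le2\phi(y)$ and $(1+x/s_i)^{-2L}\ge1/e$.

In either case, $g(x)\ge1/(12L^2\phi(x+s_j))$. Hence $Q_j\succeq\phi(B_0+s_j)^{-1}/(13L^2)$. ∎

**Step 4.** We first verify that the setting is valid and that
$$\nu\operatorname{tr}(f(B_0)B_0^{-1})\le\epsilon.\tag{12}$$
If Step 3 was skipped, both claims follow from $2\mu\tau(\epsilon)/\epsilon^2\le4Lb/d$. This holds by (7), or directly when $\mu\le L\epsilon$.

If Step 3 was run, then $f(x)\le2\delta_J\le8\delta^*$ for $x\le s_J$. Validity follows from (7) and Lemma B.5. The eigenvalues of $B_0$ below $s_J$ contribute at most $8\delta^*\tau(\epsilon)/\epsilon\le16Lb\epsilon/d$ to the trace in (12). The others satisfy $f(x)/x\le2\phi(x+s_J)/(x+s_J)$. By (8) and Cauchy–Schwarz, they contribute at most $15Ld\le15Lb\epsilon/d$. This proves (12).

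The regret of Step 4 is thus $\tilde O(b)$. It remains to check the three updates.

*The shift.* Here $r=\epsilon/(\mu-\lambda)\ge1/2$. W.h.p. some chain starts with top coordinate at least $1$ in absolute value. By Lemma B.3(a), the selected chain satisfies $r^L/2\le\|x_L\|\le2\sqrt{Ld}\,r^L$. So $\epsilon\|x_L\|^{-1/L}$ is within $\epsilon/4$ of $\mu-\lambda$. The updated shift satisfies $\epsilon/2\le\mu-\lambda\le\epsilon$.

*The action.* In the selected chain, $\|x_L\|/\|x_0\|\ge3^{-L}$. Hence the selected $l$ has $\|x_l\|\ge\|x_{l-1}\|/3$. By Lemma B.2 and (12),
$$\|x_l\|_{B_0}\le\|Rx_{l-1}\|_{B_0}+\|e_l\|_{B_0}\le2\sqrt\epsilon\,\|x_{l-1}\|.$$
Since $H\preceq B_0$, the new $\hat a$ has loss at most $36\epsilon$.

*The profile.* Lemma B.2 with $v=x_0$ gives $|x_0^\top e_1|\le\theta\|x_0\|_R^2$. Since $\tau(\epsilon)/2\le\operatorname{tr}R\le\tau(\epsilon)$, (F3) gives $\tau(\epsilon)\le4\bar u\le8\tau(\epsilon)$. By quasi-concavity, the new $\hat\tau$ still dominates $\tau$, and it is at most $16\tau$ on $[\epsilon/2,\epsilon]$.

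The invariant therefore holds for phase $\epsilon/2$.

### B.3 Summing the Regret

Phase $\epsilon$ has regret $\tilde O(b)\le\tilde O(\Psi(\epsilon))$, including the plays of $\hat a$. The exploration in Step 1 is preceded by at least $d^2/\epsilon^2$ plays of $\hat a$. The exploration in Steps 3 and 4 is preceded by at least $b/\epsilon$ such plays. So the part of the phase within the horizon also has regret $\tilde O(\epsilon T)$.

Since $\Psi$ is nonincreasing, $\min\{\epsilon T,\Psi(\epsilon)\}\le\epsilon'T+\Psi(\epsilon')$ for every $\epsilon'>0$. There are $O(L)$ phases, and the regret never exceeds $2\lambda T$. This proves the high-probability bound. The failure event adds at most $2\lambda\le2\mathfrak B(M,T)$ to the expectation.

Finally, $\hat K$ is piecewise linear with $O(L)$ pieces, so $b$ and the $s_j$ are efficiently computable. ∎

## C Proofs of the Lower Bounds

### C.1 The Rank-One Bound

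The rate in the next lemma is known for rank one [LH21, RHJR24]. We include a van Trees type proof to have it for all $\lambda$ and $T$.

**Lemma C.1.** If a policy has expected regret at most $\epsilon T$ on every $\lambda vv^\top$ with $\|v\|=1$, then $\epsilon\ge\min\{\lambda/4,\ d/(8\sqrt T)\}$.

*Proof.* Let $O$ be a Haar orthogonal matrix and $v=Oe_1$. Put $u^t=O^\top a^t$, and let $u$ be $u^t$ at a uniformly random time. Then $\mathbb E(1-u_1^2)\le\epsilon/\lambda$.

For $j\ge2$, differentiate along the rotation of columns $1$ and $j$ of $O$, keeping the actions and rewards fixed. The derivative of $u_1u_j$ is $u_j^2-u_1^2$. The derivative of the log-likelihood is $S_j=2\lambda\sum_t\eta_tu^t_1u^t_j$. Haar invariance gives $\mathbb E(u_1^2-u_j^2)=\mathbb E[u_1u_jS_j]$.

Moreover, $\sum_j\mathbb ES_j^2\le4\lambda\epsilon T$ and $\sum_j\mathbb E[u_1^2u_j^2]\le\epsilon/\lambda$. Summing over $j\ge2$ and applying Cauchy–Schwarz yields
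$$d-1-d\epsilon/\lambda\le2\epsilon\sqrt T.$$
If $\epsilon\le\lambda/4$, the left side is at least $d/4$. ∎

### C.2 Proof of Proposition 3.3

Put $\mathcal R=\epsilon T$, and suppose the conclusion fails. Then
$$W_0:=\frac{\mathcal R}{\lambda d}+\frac{\mathcal R^2}{m_Jd^3}\le\frac W{\Gamma_J}.$$
We show that poor exploration of the last block propagates down the ladder to block $0$.

**Step 1: The prior.** Subscripts denote blocks. Let $\Theta_j$ be the part of block column $j$ below the diagonal, and put $X_j=D_{>j}^{1/2}\Theta_j$. For $0\le j\le J$, draw all entries of $X_j$ independently from $\mathcal N(0,\sigma_j^2)$, where
$$\sigma_j^2=\frac{\gamma_{j+1}}{2700J^3m_{j+1}}.$$
By (3) and (F4), with probability at least $0.9$ every block of $\Theta$ has norm at most $1/(10J)$. In that case $\|\Theta\|\le1/5$. By Markov's inequality, the event
$$\mathcal G=\{\|\Theta\|\le1/5,\ \mathfrak R(T)\le10\mathcal R\}$$
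has probability at least $0.8$. On $\mathcal G$, all $\|X_j\|\le1$.

Set $w_{J+1}=w=80\mathcal R/(\lambda d)$. For $j=J,\dots,0$, define
$$n_j=\Big\lceil\frac{m_{j+1}}4\Big\rceil,\quad\omega_j=\sigma_j^{-2}+\frac{8\gamma_{j+1}w_{j+1}}{m_j},\quad h_j^2=\frac{n_j}{4e^3\omega_j},\quad w_j=\frac{\gamma_{j+1}w_{j+1}}{h_j^2}.$$
These definitions give
$$w_j\lesssim J^3w_{j+1}+\frac{\gamma_{j+1}^2w_{j+1}^2}{m_jm_{j+1}}.$$
Since $m_{J+1}\ge d/2$, we have $w_J\lesssim J^3W_0$. For $1\le j<J$, the second term is at most $w_{j+1}$ whenever $w_{j+1}\le W$. So for large $c_1$, induction gives
$$w_j\le(c_1J^3)^{J+1-j}W_0\le W/c_1\qquad(1\le j\le J).$$

It follows that $1/h_j\le(2dT)^{O(1)}$ for all $j$. Using $\epsilon\le\gamma_1/\Gamma_J$, we also get $\omega_0\lesssim m_1/(c_1\epsilon)$. Hence
$$4h_0^2>40\epsilon.\tag{13}$$

**Step 2: Poorly explored directions.** With $z^t=(I-\Theta)a^t$, the loss of $a^t$ is
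$$\lambda(1-\|a^t\|^2)+\|z^t\|_D^2.\tag{14}$$
Let $V=\sum_ta^t_{J+1}(a^t_{J+1})^\top$, and let $F$ be the span of its eigenvectors with eigenvalue at most $w$.

If $v\in\mathbb R^{m_{J+1}}$ is orthogonal to the columns of the last block row of $\Theta$, then $v^\top a^t_{J+1}=v^\top z^t_{J+1}$. So on $\mathcal G$, the trace of $V$ on a subspace of codimension at most $2m_J$ is at most $10\mathcal R/\lambda$. Thus at most $2m_J+d/8$ eigenvalues of $V$ exceed $w$, and $\dim F\ge m_{J+1}/2$.

For $v\in\mathbb R^{m_{J+1}}$, define recursively
$$u_{J+1}=v,\qquad u_j=\Theta_j^\top u_{>j},\qquad p_j(v)=D_{>j}^{-1/2}u_{>j}.$$
The linear map $p_j$ depends only on $X_{j+1},\dots,X_J$. For $j\ge1$,
$$\|p_{j-1}(v)\|^2\ge\|X_j^\top p_j(v)\|^2/\gamma_j.\tag{15}$$

Let $\mathcal S_j$ be the event that $F$ has a subspace of dimension at least $m_{j+1}/2$ on which
$$w\|v\|^2\le\gamma_{j+1}w_{j+1}\|p_j(v)\|^2.\tag{16}$$
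We have shown that $\mathcal G\subseteq\mathcal S_J$.

**Step 3: A small-ball estimate.** Fix $0\le j\le J$. Let $\mathcal H_j$ be the $\sigma$-field generated by all actions, all rewards, and the $X_i$ with $i\ne j$. The event $\mathcal S_j$ is $\mathcal H_j$-measurable. So are the vectors
$$y^t=D_{>j}^{1/2}\Big(a^t_{>j}-\sum_{i\ne j}\Theta_{>j,i}\,a^t_i\Big),$$
and $D_{>j}^{1/2}z^t_{>j}=y^t-X_ja^t_j$. The recursion for $u$ gives
$$p_j(v)^\top y^t=v^\top a^t_{J+1}-\sum_{i<j}u_{>j}^\top\Theta_{>j,i}\,a^t_i.$$

On $\mathcal S_j$, restrict the subspace in (16) by requiring $\Theta_{>j,i}^\top u_{>j}=0$ for all $i<j$. These are at most $m_j$ linear conditions, so a subspace $F'$ of dimension $n_j$ remains. Choose $F'$ in an $\mathcal H_j$-measurable way, together with a matrix $E$ whose columns are an orthonormal basis of $p_j(F')$. By (16), $p_j$ is injective on $F'$, and
$$\sum_t\|E^\top y^t\|^2\le n_j\gamma_{j+1}w_{j+1}.\tag{17}$$

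The mean reward in round $t$ is
$$c_t+2(y^t)^\top X_ja^t_j-(a^t_j)^\top X_j^\top X_j\,a^t_j,$$
where $c_t$ depends only on $a^t$ and the other $X_i$. For a fixed $m_j\times m_j$ matrix $\Xi$, let $\mathbb P_\Xi$ be the law of the experiment in which $X_j^\top X_j$ is replaced by $\Xi$ in this formula. The prior and the policy are unchanged. The rewards are then affine in $X_j$, so $X_j$ is Gaussian given $\mathcal H_j$.

Put $m'=\lceil m_j/2\rceil$ and $n=n_jm'$. Fix $Z\in\mathbb R^{m_j\times m'}$ with orthonormal columns. Condition on $\mathcal H_j$ and on $X_j-EE^\top X_jZZ^\top$. Then $E^\top X_jZ$ is an $n$-dimensional Gaussian. By (17), its precision matrix has trace
$$n\sigma_j^{-2}+4\sum_t\|E^\top y^t\|^2\|Z^\top a^t_j\|^2\le n\omega_j.$$
By the AM–GM inequality, its density is at most $(\omega_j/2\pi)^{n/2}$. A ball of radius $\varrho$ in $\mathbb R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$. Consequently, for every $\mathcal H_j$-measurable center $Y$,
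$$\mathbb P_\Xi\big(\mathcal S_j,\ \|E^\top X_jZ-Y\|_F^2\le4h_j^2m'\big)\le e^{-n}\le e^{-Lm_j^2/8}.\tag{18}$$

**Step 4: Returning to the quadratic model.** Let $\mathcal E$ be a union of at most $(2dT)^{O(m_j^2)}$ events of the form in (18). We claim that, under the true law,
$$\mathbb P(\mathcal E,\ \|X_j\|\le1)\le\frac1{50d}.\tag{19}$$

Round the entries of $X_j^\top X_j$ in the reward formula to a grid of mesh $1/(100d^2T)$. Every mean reward changes by at most $1/(100dT)$. By Pinsker's inequality, the joint law changes by at most $1/(100d)$ in total variation.

When $\|X_j\|\le1$, the rounded matrix takes at most $(300d^2T)^{m_j^2}$ values. On the event that it equals $\Xi$, the rounded law agrees with $\mathbb P_\Xi$. Summing (18) over these values and over the events in $\mathcal E$ gives $(2dT)^{O(m_j^2)}e^{-Lm_j^2/8}$. This is at most $1/(100d)$ for large $c_0$, which proves (19).

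**Step 5: Descending one level.** Let $j\ge1$. Take an $h_j$-net, in operator norm, of the $m_j\times m'$ matrices with orthonormal columns. It can be chosen with at most $(1+2/h_j)^{m_j^2}$ elements. Apply (19) to this net with $Y=0$.

Suppose $\mathcal G\cap\mathcal S_j$ holds and $E^\top X_j$ has at least $m'$ singular values below $h_j$. Since $\|X_j\|\le1$, some $Z$ in the net has $\|E^\top X_jZ\|\le2h_j$, so $\mathcal E$ occurs.

Outside $\mathcal E$, there is therefore a subspace of $p_j(F')$ of dimension at least $m_j/2$ on which $\|X_j^\top p\|\ge h_j\|p\|$. On its preimage in $F'$, (15) and (16) give
$$w\|v\|^2\le\frac{\gamma_{j+1}w_{j+1}}{h_j^2}\,\gamma_j\|p_{j-1}(v)\|^2=\gamma_jw_j\|p_{j-1}(v)\|^2.$$
So $\mathcal S_{j-1}$ holds. Iterating from $j=J$, we obtain $\mathbb P(\mathcal G\cap\mathcal S_0)\ge0.8-J/(50d)>1/2$.

**Step 6: The contradiction.** On $\mathcal G$, some action $a^t$ has loss at most $10\epsilon$. We have $z^t_0=a^t_0$ and $\|z^t\|^2\ge0.64\|a^t\|^2$. So (14) is at least $\gamma_1(0.64-(a^t_0)^2)$, which forces $|a^t_0|\ge1/2$.

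With $j=0$, (14) also gives $\|y^t-X_0a^t_0\|^2\le10\epsilon$. By (13), on $\mathcal G\cap\mathcal S_0$ we get
$$\|E^\top X_0-E^\top y^t/a^t_0\|^2\le40\epsilon<4h_0^2.$$
Apply (19) with $Z=1$ and the at most $T$ centers $E^\top y^t/a^t_0$. It gives $\mathbb P(\mathcal G\cap\mathcal S_0)\le1/(50d)$, contradicting Step 5. ∎

### C.3 Proof of Theorem 3.2

Let $\epsilon T$ be the worst expected regret of the policy on $\mathcal C(M)$. Put
$$\ell=\lceil4Le^{\sqrt{\log d}}\rceil,\qquad\Gamma=\Gamma_{\lceil\sqrt{\log d}\rceil},\qquad\epsilon'=2\ell\Gamma\epsilon.$$
Let $\gtrapprox$ hide factors $(\ell\Gamma)^{O(1)}$. We must show that $\epsilon T\gtrapprox\mathfrak B(M,T)$.

**Reductions.** If $\epsilon'\ge\lambda$, we are done. Otherwise it suffices to show $\epsilon T\gtrapprox\Psi(\epsilon')$. Rank-one matrices $\lambda vv^\top$ have profile $1$ and so belong to $\mathcal C(M)$. Lemma C.1 gives $\epsilon\ge d/(8\sqrt T)$, and hence $\epsilon T\gtrapprox d^2/\epsilon'$.

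If $K(\epsilon')<\ell^2$ or $K(\epsilon')/\epsilon'<d/(3\lambda)$, then (1) gives $\Psi(\epsilon')\le2\ell d^2/\epsilon'$, and we are done. Assume that neither holds.

Let $s^*$ be the largest $x\in[\epsilon',\lambda]$ with $K(x)/x\ge d/(3\lambda)$. If $s^*=\lambda$, then $K(s^*)\ge d/3$. Otherwise (2) and continuity give $K(s^*)=k_M$. In both cases $K\le3K(s^*)$ everywhere. So the supremum in $\Psi(\epsilon')$ is attained, up to a factor $\sqrt3$, at some $s\in[\epsilon',s^*]$. This $s$ satisfies
$$s\le\lambda,\qquad K(s)/s\ge d/(3\lambda).\tag{20}$$

**Fitting a ladder.** Let $J\ge1$ be maximal with $\ell^{J-1}K(\epsilon')\le K(s)$. Then $\ell^{J+1}\le d$, so $J\le\sqrt{\log d}$. Choose $\epsilon'=s_1<\dots<s_J\le s$ with $K(s_j)=\ell^{j-1}K(\epsilon')$. For $1\le j\le J$, set
$$m_j=\lfloor K(s_j)/\ell\rfloor,\qquad\gamma_j=Jm_js_j/K(s_j).$$

The sizes $m_0,\dots,m_J$ grow by a factor at least $\ell$, and $m_J\le d/\ell$. The gaps increase, with $\gamma_1\ge\Gamma\epsilon$ and $\gamma_J\le\lambda$. The ratios $m_j/\gamma_j=K(s_j)/(Js_j)$ are nonincreasing, and by (20) they are at least $d/(3J\lambda)$. Thus (3) holds.

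**Membership in $\mathcal C(M)$.** Let $M'=M_\Theta$ with $\|\Theta\|\le1/5$. Then $k_{M'}\le4m_J\le k_M$. For every $x>0$, quasi-concavity and the choice of $m_j,\gamma_j$ give
$$\sum_{j:\,s_j\le x}m_j\le K(x),\qquad\sum_{j:\,s_j>x}\frac{m_jx}{\gamma_j}\le K(x).$$
By (2), $d\min\{1,x/\lambda\}\le3\tau(x)$. Therefore
$$\tau_{M'}(x)\le1+\tfrac{25}{16}\big(2K(x)+3\tau(x)\big)\le10\tau(x),$$
and $M'\in\mathcal C(M)$.

**Applying the ladder bound.** We have $m_{j+1}\le2\ell m_j$ for $1\le j<J$, and $m_J\ge K(s)/(2\ell^2)$. Hence
$$W\gtrapprox\min\{K(\epsilon')/\epsilon'^2,\ (K(s)/s)^2\}.$$
Proposition 3.3 yields
$$\epsilon T\gtrapprox\min\left\{\frac{\lambda dK(\epsilon')}{\epsilon'^2},\ \frac{\lambda dK(s)^2}{s^2},\ d^{3/2}\sqrt{K(s)}\min\Big\{\frac{K(s)}s,\frac{\sqrt{K(\epsilon')}}{\epsilon'}\Big\}\right\}.$$
By (20), $K(s)\ge ds^2/(3\lambda^2)$. So the middle entry is at least $(dK(s))^{3/2}/(\sqrt3s)$, and it can be dropped. Together with $\epsilon T\gtrapprox d^2/\epsilon'$, this gives $\epsilon T\gtrapprox\Psi(\epsilon')$. ∎

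## D Proofs for Section 3.3

**Proof of Corollary 3.4.** Put $\bar\epsilon=\max\{\epsilon,\Delta\}$ and
$$\psi(\epsilon)=\frac{d^2}\epsilon+\min\Big\{\frac{\lambda kd}{\epsilon\bar\epsilon},\ \frac{kd^{3/2}}{\sqrt{\epsilon\bar\epsilon}}\Big\}.$$
The second summand is a minimum of four monomials in $\epsilon$. Balancing each against $\epsilon T$ shows that the stated rate equals $\min\{\lambda T,\inf_\epsilon[\epsilon T+\psi(\epsilon)]\}$ up to constants.

*Upper bound.* In this class, $K\le k$ and $K(\epsilon)\le1+k\epsilon/\bar\epsilon+d\epsilon/\lambda$. By (1),
$$\Psi(\epsilon)\le\frac{d^2}\epsilon+\min\Big\{\frac{\lambda dK(\epsilon)}{\epsilon^2},\ \frac{d^{3/2}\sqrt{kK(\epsilon)}}\epsilon\Big\}.$$
If $K(\epsilon)\le3$ or $K(\epsilon)\le3d\epsilon/\lambda$, this is $O(d^2/\epsilon)$. Otherwise $K(\epsilon)\le3k\epsilon/\bar\epsilon$. In every case $\Psi\lesssim\psi$, and Theorem 3.1 applies.

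*Lower bound.* Let $\epsilon T$ be a policy's worst expected regret on the class. We may assume $\epsilon<\lambda/4$. Lemma C.1 then gives $d^2/\epsilon\le64\epsilon T$. Take
$$J=1,\qquad m_1=\lfloor k/(4L)\rfloor,\qquad\gamma_1=\max\{2\Delta,\Gamma_1\epsilon\}.$$
If $m_1<L$ or $m_1/\gamma_1<d/\lambda$, then $\psi(\epsilon)=\tilde O(d^2/\epsilon)=\tilde O(\epsilon T)$.

Otherwise these values form a ladder with $\gamma_1\le\lambda/4$. Its matrices have rank at most $k$, second eigenvalue at most $\lambda-\Delta$, and smallest eigenvalue at least $-0.44\lambda\ge-(\lambda-\Delta)$. They lie in the class, and Proposition 3.3 again gives $\psi(\epsilon)=\tilde O(\epsilon T)$. This proves the first statement.

For the second statement, the upper bound is immediate, since Algorithm 1 does not use $\lambda$ or $\Delta$. For the lower bound we may assume $\kappa\le\sqrt d$, because the class grows with $\kappa$. Substitute $\Delta=\sqrt{(d+k\kappa)d/T}$ and $\lambda=\kappa\Delta$ into the first statement. The condition $T\ge2d^{7/2}$ ensures $\lambda\le1$. ∎

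**Proof for Example 3.5.** Here $k_M\asymp d$, and $K(s)\asymp1+d\sqrt s$ for $s\le1$. There are three ranges.

- For $d^{-2/3}\le\epsilon\le1$, the outer minimum in (1) has the order of its first entry, $d^2\epsilon^{-3/2}$.
- For $d^{-2}\le\epsilon\le d^{-2/3}$, it has the order of its second entry. The supremum is attained up to constants at $s=d\epsilon^{3/2}$, which gives $d^{11/4}\epsilon^{-3/8}$.
- For $\epsilon<d^{-2}$, we have $K(\epsilon)\asymp1$ and $\Psi(\epsilon)\asymp d^2/\epsilon$.

Hence, for all $\epsilon\le1$,
$$\Psi(\epsilon)\asymp d^2/\epsilon+\min\{d^2\epsilon^{-3/2},\ d^{11/4}\epsilon^{-3/8}\}.$$
Optimizing over $\epsilon$ gives the stated rate. At $T\asymp d^{22/5}$ it is $d^{16/5}$, whereas Corollary 3.4 with $k=d$, $\lambda=1$ and $\Delta=d^{-2}$ gives $d^{16/5+1/4}$. ∎
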